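# LINEAR SELF-ATTENTION OVERTAKES FIXED GRADIENT STEPS AT DEPTH log log d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two layers of linear self-attention can outperform two steps of gradient descent with fixed preconditioners. We determine the depth needed to outperform *any number* of such steps. For noisy regression in dimension $d$ at a fixed signal-to-noise ratio, this depth is $\Theta(\log\log d)$. The result holds both uniformly over well-conditioned contexts and on average over Gaussian contexts. It rests on two facts about fixed steps. First, they are nearly universal: a schedule chosen before seeing any data can reproduce every continuous, non-degenerate context-adaptive preconditioner in all coordinates but one, and a single determinant is the only obstruction. Second, they are slow: any $l$ steps have worst-case excess risk at least of order $1/(l\log l)+1/d$, whereas degree arguments give only $e^{-O(l)}$. The floor $1/d$ is sharp. For condition numbers up to $3/2$, we also prove a dimension-free upper bound that decays as a power of $l$. In that setting, and in high dimension, $L$ layers are worth a number of fixed steps that is doubly exponential in $L$.

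## 1 INTRODUCTION

In-context regression is often explained as gradient descent carried out across layers (von Oswald et al., 2023). In its canonical parametrisation, linear self-attention (LSA) is exactly gradient descent with one fixed matrix preconditioner per layer (Ahn et al., 2023). Anonymous (2027) use these predictors as an *oracle ladder* against which to measure trained models. They prove that two unrestricted layers can beat the second rung, and argue that depth supplies a context-adaptive computation beyond further fixed iterations.

Their comparison limits the number of fixed steps. It leaves three questions open. Which adaptive updates lie outside the whole ladder? How quickly does the ladder approach the Bayes predictor? At what depth does LSA leave every rung behind? We address all three.

1. **Representation.** A continuous preconditioner with invertible residual is a limit of fixed schedules exactly when the determinant of its residual is a limit of theirs. Fixed steps can always reproduce $d-1$ of its $d$ output coordinates.
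2. **Rates.** Uniformly over contexts, the limiting excess risk of the ladder is $\Theta(1/d)$, and the approach is at best polynomial in the number of steps. We also construct schedules that reach excess risk $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps in all large dimensions.
3. **Transition.** The first depth that beats every rung is $\Theta(\log\log d)$. Every constant depth is eventually beaten by fixed steps as $d$ grows.
4. **Measurement.** On Gaussian tasks, scalar step sizes remain a constant distance from the Bayes risk, and so does a ladder fitted stagewise. Jointly optimised matrix steps close this gap, although the tasks are rotation invariant.

## 2 RELATED WORK

**Depth and optimisation.** For noiseless regression, Ahn et al. (2023) study stationary points whose preconditioners are multiples of the inverse population covariance. Bordelon et al. (2025) derive scaling laws for a reduced deep model. Fu et al. (2024) and Vladymyrov et al. (2024) obtain second-order convergence for least squares, and our LSA construction uses the whitening iteration analysed by the latter. Bai et al. (2023) implement ridge regression in a wider architecture by descending the regularised loss.

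**Lower bounds.** Gatmiry et al. (2024) and Anonymous (2027) bound fixed steps through the degree of the polynomial they compute. On a fixed spectral interval, this gives $e^{-O(l)}$ for $l$ steps. To our knowledge, no polynomial lower bound has appeared for arbitrary matrix steps in this setting. Scalar steps produce real-rooted polynomials, whose log-concavity between roots is classical (Levin, 1980). Ali et al. (2019) compare the risks of gradient flow and ridge regression. Matrix steps need more than the scalar argument, because their determinant can be changed at will in a few directions that cost little risk.

**Controllability.** Steering a continuum of systems with Lie brackets and polynomial approximation is the method of ensemble control (Li & Khaneja, 2009). Lie generation has also been applied to attention layers (Marcotte & Bruna, 2026; arXiv:2612.06913). Here the features are never transformed, and the only operation is a gradient step. Our cancellation of unknown register contents follows an idea of Ben-Or & Cleve (1992).

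## 3 SETTING

**Tasks.** Let $w\sim\mathcal N(0,I_d/d)$ and $y_i=w^\top x_i+\tau\varepsilon_i$ for $i\le n$, with standard Gaussian noise. The query is $x_q\sim\mathcal N(0,I_d)$. Write $\Sigma=\frac1n\sum_i x_ix_i^\top$ for the observed covariance and $b=\frac1n\sum_i x_iy_i$. We hold $\lambda=\tau^2d/n>0$ fixed. The Bayes weights are $\hat w=(\Sigma+\lambda I)^{-1}b$. A predictor $x_q^\top f$ has conditional excess risk $\mathbb E[\|f-\hat w\|^2\mid\Sigma]$.

**Architecture.** The context tokens are $z_i=(x_i;y_i)$ and the query token is $(x_q;0)$. Each layer applies $z\leftarrow z+PSQz$ to all tokens. Here $S=\frac1n\sum_{i\le n}z_iz_i^\top$ is the current Gram matrix, and $P,Q$ are arbitrary weights of that layer. The output is minus the last coordinate of the query.

**Task families.** Fix $0<\alpha<\beta$ and let $\mathcal K=\{\Sigma:\alpha I\preceq\Sigma\preceq\beta I\}$.

- The *uniform* benchmark takes the supremum of the conditional excess risk over $\Sigma\in\mathcal K$, for any $n\ge d$.
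- The *Gaussian* benchmark takes its mean over $x_i\sim\mathcal N(0,I_d)$, with $n=\lceil\kappa d\rceil$ and $\kappa>1$ fixed.

**The oracle ladder.** A *schedule* is a list of real $d\times d$ matrices $M_1,\dots,M_l$ that do not depend on the context. It predicts $x_q^\top w_l$, where
$$w_0=0,\qquad w_k=w_{k-1}-M_k(\Sigma w_{k-1}-b).$$
In either benchmark, $E_{\rm fix}(l)$ is the infimum of the excess risk over $l$-step schedules, and $E_{\rm fix}(\infty)=\inf_lE_{\rm fix}(l)$. Likewise, $E_{\rm LSA}(L)$ is the infimum over depth-$L$ networks. Constants $c,C>0$ depend only on $\lambda$ and on $(\alpha,\beta)$ or $\kappa$, and may change between occurrences.

## 4 INSTRUMENTS

**Residual.** A context-adaptive preconditioner $\Gamma(\Sigma)$ predicts $x_q^\top\Gamma(\Sigma)b$. Its update kernel is $\partial\hat y/\partial y_i=x_q^\top\Gamma x_i/n$, which determines the *residual* $R=I-\Gamma\Sigma$. Schedules and the Bayes rule have residuals
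$$R=(I-M_l\Sigma)\cdots(I-M_1\Sigma),\qquad R^\star=\lambda(\Sigma+\lambda I)^{-1}.$$
Given $\Sigma$, the vector $b$ is centred Gaussian with covariance $\Sigma(\Sigma+\lambda I)/d$. The conditional excess risk is therefore
$$\tfrac1d\big\|(R-R^\star)(I+\lambda\Sigma^{-1})^{1/2}\big\|_F^2. \tag{1}$$
This is at least $\|R-R^\star\|_F^2/d$. On $\mathcal K$ it is at most $1+\lambda/\alpha$ times that quantity.

**Determinant.** Reweighting one example moves the covariance along a line $\Sigma+tvv^\top$ with $\|v\|=1$. On this line each $\det(I-M_k\Sigma)$ is affine in $t$. Hence $\log|\det R|$ is concave between zeros for every schedule. The Bayes rule has the opposite curvature:
$$\partial_t^2\log\det R^\star=\big(v^\top(\Sigma+tvv^\top+\lambda I)^{-1}v\big)^2>0. \tag{2}$$

## 5 THEORY

Appendix A proves every statement in this section. All constructed schedules use symmetric matrices, and all lower bounds on $E_{\rm fix}$ allow arbitrary real matrices of any norm. We first show that the determinant is the only restriction on the ladder.

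**Theorem 1 (Representation).** *Let $d\ge2$. Let $\Gamma$ be continuous on $\mathcal K$, with residual $R$ invertible throughout $\mathcal K$.*

*(a) $\Gamma$ is a uniform limit of schedules if and only if $\det R$ is a uniform limit of products $\prod_k\det(I-M_k\Sigma)$.*

*(b) Some uniform limit of schedules agrees with $\Gamma$ in its last $d-1$ rows. Its first weight minimises the training loss given the other weights.*

A fixed schedule can thus approximate a ridge penalty that depends on the observed condition number, or shrink each feature according to its observed correlations. Dependence of the update kernel on $\Sigma$ is not, by itself, evidence against fixed gradient descent. For the Bayes rule, the simulation is also efficient.

**Theorem 2 (Upper bounds for the ladder).**

*(a) In the uniform benchmark, $E_{\rm fix}(\infty)\le C/d$. If $\beta\le3\alpha/2$, then*
$$E_{\rm fix}(l)\le C\big(l^{-c}+1/d\big).$$

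*(b) In the Gaussian benchmark, $E_{\rm fix}(l)\le C\min(l,d)^{-c}$ for every $\kappa>1$.*

The construction gives up a small fraction of the coordinates and uses them as a workspace, which it erases repeatedly. The next theorem shows that a trade-off of this kind is unavoidable.

**Theorem 3 (Lower bounds for the ladder).**

*(a) In the uniform benchmark, for all $l,d\ge1$,*
$$E_{\rm fix}(l)\ge c\left(\frac1{l\log(2l)}+\frac1d\right).$$

*(b) In the Gaussian benchmark, $E_{\rm fix}(\infty)\ge c\,d^{-4}$.*

By (2), a schedule with risk $\varepsilon$ must absorb a log-determinant discrepancy of order $d$ in only $O(\varepsilon d)$ directions. The proof of (a) finds contexts at which each step absorbs at most $O(\log 2l)$ per direction, however large its entries are.

**Theorem 4 (Transition depth).** *In either benchmark, and for all sufficiently large $d$,*
$$E_{\rm LSA}(L)\ge e^{-C3^L}\ \text{ if }3^L\le\log d,\qquad E_{\rm LSA}(L)\le Ce^{-c2^{L/2}}\ \text{ if }3^L\le\sqrt d.$$
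*The least depth $L^\star$ with $E_{\rm LSA}(L^\star)<E_{\rm fix}(\infty)$ satisfies*
$$\log_3\log d-C\ \le\ L^\star\ \le\ 2\log_2\log d+C.$$

The lower bound covers all LSA weights, including those that make the prediction nonlinear in the labels.

**Corollary 5 (Steps per layer).** *In the uniform benchmark, let $\beta\le3\alpha/2$ and $d\ge\exp(C3^L)$. The least $l$ with $E_{\rm fix}(l)\le E_{\rm LSA}(L)$ satisfies*
$$c\exp(c2^{L/2})\le l\le\exp(C3^L).$$

A depth-$L$ network has degree below $3^L$ in $S$. The number of fixed steps needed to match it is doubly exponential in $L$, so degree alone misses most of the advantage.

**Proposition 6 (Scalar and stagewise ladders).** *In the Gaussian benchmark, let $E_{\rm scal}(l)$ be the infimum over schedules whose matrices are multiples of $I$. There is $c>0$ such that $\liminf_{d\to\infty}E_{\rm scal}(l)\ge c$ for every $l$. The ladder fitted one step at a time by population least squares is such a schedule.*

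Together with Theorem 2(b), this shows that optimal deep canonical networks must break rotational symmetry in high dimension.

## 6 DISCUSSION

Beating an equal number of fixed steps and beating all fixed schedules are different transitions. The first can occur at depth two. The second occurs at depth $\Theta(\log\log d)$, when the doubly exponential convergence of LSA passes the polynomial floor of the ladder.

The results also bear on measurement. A model can beat a stagewise ladder at a high rung and still be a fixed schedule. The residual determinant gives a test that does not depend on the number of steps. By Theorem 1(a), it carries all the information needed to test a continuous preconditioner with invertible residual.

## 7 LIMITATIONS

The exponents in Theorems 2 and 3 do not match, except for the uniform floor $\Theta(1/d)$. The lower bound in $l$ is proved only for the uniform benchmark, and the upper bound in $l$ there assumes $\beta\le3\alpha/2$. The ladder descends the unregularised loss, as canonical LSA does. Methods with weight decay or momentum form a larger class and can converge geometrically. Our schedules use indefinite preconditioners. The constants depend on the noise level, so Theorem 4 does not locate the transition in a particular small dimension. We make no claim about which weights training finds.

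## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## REFERENCES

K. Ahn, X. Cheng, H. Daneshmand, and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. The second layer of linear self-attention implements a context-adaptive update. Submission to *ICLR*, 2027.

Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians. *NeurIPS*, 2023.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21(1), 1992.

B. Bordelon, M. I. Letey, and C. Pehlevan. Theory of scaling laws for in-context regression: Depth, width, context and time. arXiv:2510.01098, 2025.

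K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

D. Fu, T.-Q. Chen, R. Jia, and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.

K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

F. Götze and A. Tikhomirov. Rate of convergence in probability to the Marchenko–Pastur law. *Bernoulli*, 10(3), 2004.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.

J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 54(3), 2009.

*Lie generation and optimal-depth representation for unnormalized linear attention.* arXiv:2612.06913, 2026.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

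M. Vladymyrov, J. von Oswald, M. Sandler, and R. Ge. Linear transformers are versatile in-context learners. *NeurIPS*, 2024.

J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

H. Weyl. *The Classical Groups*. Princeton, 1939.

## A PROOFS

Unmarked matrix norms are operator norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We use the following standard facts.

- **(F1)** A polynomial of degree $N$ bounded by $1$ on a fixed interval is bounded by $(C(1+|z|))^N$ on $\mathbb C$. If the interval is $[-\delta,\delta]$, it is bounded by $3^N$ on $|z|=\delta$.
- **(F2)** Let $\Omega\subset\mathbb C$ be compact, contain an interval, and have connected complement. A function holomorphic near $\Omega$ is within $Ce^{-cN}$, on $\Omega$, of a polynomial of degree $N$ (Walsh, 1935). By (F1), its coefficients are at most $C^N$. They can be taken real for conjugation-symmetric data.
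- **(F3)** If $f$ is holomorphic on $|\zeta|\le6$, $|f|\le1$ and $|f(0)|\ge e^{-B}$, then for $0<\xi\le1/2$ we have $|f|\ge\xi^{CB}$ on $[0,1]$ outside a set of measure $\xi$ (Cartan's estimate; Levin, 1980, Chapter I).
- **(F4)** $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$. For symmetric $X,Y$, also $\|r(X)-r(Y)\|_F\le\mathrm{Lip}(r)\|X-Y\|_F$.
- **(F5)** For $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence $\mathbb E(1+\|\Sigma\|)^p\le C^p$ for $p\le d$ in the Gaussian benchmark. There, the spectral distribution of $\Sigma$ is within Kolmogorov distance $O(d^{-1/2})$ of the Marchenko–Pastur law in probability (Götze & Tikhomirov, 2004).

### A.1 Workspace coordinates

Call the first few coordinates the *workspace*, and write
$$\Sigma=\begin{pmatrix}A&B\\B^\top&D\end{pmatrix},\qquad\Sigma'=D-B^\top A^{-1}B,\qquad T=\begin{pmatrix}I&A^{-1}B\\0&I\end{pmatrix}.$$
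On $\mathcal K$, the spectra of $A$ and $\Sigma'$ lie in $[\alpha,\beta]$, and $\|T^{\pm1}\|\le C$. In *workspace coordinates*, a matrix function $X$ is represented by $TXT^{-1}$. Since $\Sigma T^{-1}=\left(\begin{smallmatrix}A&0\\B^\top&\Sigma'\end{smallmatrix}\right)$, the function $M\Sigma$ is represented as follows:
$$M=\begin{pmatrix}I&0\\0&0\end{pmatrix}:\qquad H=\begin{pmatrix}A&0\\0&0\end{pmatrix}, \tag{3}$$
$$M=\begin{pmatrix}0&Y^\top\\Y&0\end{pmatrix}:\qquad X_Y=\begin{pmatrix}*&Y^\top\Sigma'\\YA&0\end{pmatrix}, \tag{4}$$
$$M=\begin{pmatrix}0&0\\0&N\end{pmatrix}:\qquad\begin{pmatrix}*&A^{-1}BN\Sigma'\\ *&*\end{pmatrix}. \tag{5}$$

The flow $e^{tM\Sigma}=\lim_j(I+tM\Sigma/j)^j$ is a uniform limit of residuals for every real $t$. Let $U$ have orthonormal columns and put $A_U=U^\top\Sigma U$. Then
$$e^{-tUU^\top\Sigma}=I-U(I-e^{-tA_U})A_U^{-1}U^\top\Sigma.$$
This converges at rate $Ce^{-\alpha t}$ to the bounded projection $I-UA_U^{-1}U^\top\Sigma$, whose kernel is the range of $U$. We call this limit *erasure* of $U$. It minimises the training loss along $U$. Erasure of the whole workspace is $\mathrm{diag}(0,I)$ in workspace coordinates.

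### A.2 Proof of Theorem 1

Take a one-dimensional workspace and use workspace coordinates. Let $\mathcal S$ be the uniform closure of the residuals of symmetric schedules, which is closed under products. Let $\mathfrak g$ be the set of continuous $X$ with $e^{tX}\in\mathcal S$ for all real $t$. By the Trotter and commutator product formulas, $\mathfrak g$ is a closed Lie algebra. It contains (3)–(5).

*Off-diagonal blocks.* Let $\mathcal P^+$ be the set of row-valued functions $x$ with $\left(\begin{smallmatrix}0&x\\0&0\end{smallmatrix}\right)\in\mathfrak g$. Let $\mathcal P^-$ be the set of column-valued functions $y$ with $\left(\begin{smallmatrix}0&0\\y&0\end{smallmatrix}\right)\in\mathfrak g$.

The map $\mathrm{ad}\,H$ multiplies the upper right block by the scalar $A$, multiplies the lower left block by $-A$, and kills the diagonal blocks. Polynomials are dense in the continuous functions on $[-\beta,-\alpha]\cup\{0\}\cup[\alpha,\beta]$. We may therefore extract either off-diagonal block of an element of $\mathfrak g$ and multiply it by any continuous function of $A$. From (4), and from (5) with $N=e_pe_p^\top$, we obtain
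$$e_i\in\mathcal P^-,\qquad e_k^\top\Sigma'\in\mathcal P^+,\qquad B_p\,e_p^\top\Sigma'\in\mathcal P^+.$$
For $x\in\mathcal P^+$ and $y,z\in\mathcal P^-$, two successive brackets give
$$\mathrm{diag}(-xy,\,yx)\in\mathfrak g,\qquad y(xz)+z(xy)\in\mathcal P^-. \tag{6}$$

*Multipliers.* Let $\mathcal A$ be the space of scalar functions $\phi$ with $\phi e_i\in\mathcal P^-$ for all $i$. It is closed, contains $1$, and is stable under multiplication by $A$.

For $\phi\in\mathcal A$, take $z=\phi e_i$, $y=e_j$ and $x=e_k^\top\Sigma'$ in (6). This gives $\phi(\Sigma'_{ki}e_j+\Sigma'_{kj}e_i)\in\mathcal P^-$. Permuting $i,j,k$ gives all three pairwise sums of
$$\phi\Sigma'_{jk}e_i,\qquad\phi\Sigma'_{ik}e_j,\qquad\phi\Sigma'_{ij}e_k.$$
Each of these is then in $\mathcal P^-$, so $\mathcal A$ is stable under multiplication by every $\Sigma'_{jk}$.

Next take $z=\phi e_i$, $y=e_p$ and $x=B_pe_p^\top\Sigma'$. This gives $\phi B_p(\Sigma'_{pi}e_p+\Sigma'_{pp}e_i)\in\mathcal P^-$. Apply this with $\phi\Sigma'_{pp}$ in place of $\phi$, and subtract half of its instance with $i=p$ and multiplier $\phi\Sigma'_{pi}$. The result is $\phi B_p(\Sigma'_{pp})^2e_i$.

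Thus $\mathcal A$ contains all polynomials in $A$, $\Sigma'_{jk}$ and $B_p(\Sigma'_{pp})^2$. These functions separate points of $\mathcal K$, because $\Sigma'_{pp}>0$. By Stone–Weierstrass, $\mathcal P^-$ contains every continuous column.

*Traceless generators.* Let $F$ be any continuous $(d-1)\times(d-1)$ matrix function. Sum the first expression in (6) over $y=F\Sigma'^{-1}e_j$ and $x=e_j^\top\Sigma'$. This gives $\mathrm{diag}(-\mathrm{tr}F,F)\in\mathfrak g$. Its bracket with the nowhere vanishing row $x=e_1^\top\Sigma'$ is $-x(F+(\mathrm{tr}F)I)$. The map $F\mapsto F+(\mathrm{tr}F)I$ is a linear bijection, so every continuous row lies in $\mathcal P^+$. Hence $\mathfrak g$ contains every continuous traceless matrix function.

*Conclusion.* The set $\mathcal K$ is convex and $SL_d(\mathbb R)$ is connected. Every continuous map $\mathcal K\to SL_d(\mathbb R)$ is therefore homotopic to $I$. Subdividing the homotopy writes the map as a product of maps near $I$, each with a continuous traceless logarithm. So every such map is a limit of residuals.

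Return to the original coordinates, and put $J(\phi)=\mathrm{diag}(\phi,1,\dots,1)$. In (a), necessity is immediate. For sufficiency, let $R_j$ be residuals of schedules with $\det R_j\to\det R$ uniformly. Put $R_j'=J(\det R_j/\det R)R$, so that $R_j'\to R$. For large $j$, the function $R_j'R_j^{-1}$ has determinant one. Hence $R_j'$ is a limit of residuals, and so is $R$.

For (b), the function $J(1/\det R)R$ has determinant one. Follow it by the erasure $\Pi$ of $e_1$. Since $\Pi e_1=0$, the resulting residual is $\Pi R$, which has the same last $d-1$ rows as $R$. The relation $\Gamma=(I-R)\Sigma^{-1}$ transfers both conclusions to preconditioners. □

### A.3 Proof of Theorem 2

Take a workspace of size $2k<d$ and put $m=\lceil d/k\rceil$. Let $\mathcal K_k$ consist of those $\Sigma\in\mathcal K$ for which the eigenvalues of $A$ differ by at most $\alpha/2$.

**Lemma 7 (Dimension-free simulation).** *Let $r$ be positive and real analytic near $[\alpha,\beta]$. For $0<\eta<1/2$ there is a symmetric schedule with at most $(m/\eta)^C$ steps, each of norm at most one, such that*
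$$\tfrac1d\|R-r(\Sigma)\|_F^2\le C(k/d+\eta^2)\quad\text{on }\mathcal K_k.$$
*The constant depends only on $\alpha,\beta,r$.*

*Proof.* Use workspace coordinates. Call a family of matrix functions *cheap* if there is $C$ such that, for every $\eta$, each member is within $\eta$ on $\mathcal K_k$ of the residual of a schedule of the stated kind. The flows $e^{tM\Sigma}$, with $M$ symmetric and $|t|,\|M\|\le1$, are cheap by Euler discretisation.

We use the following *composition rule* a fixed number of times. Suppose that, for each $\eta$, every member of a family is within $\eta$ of a product of at most $(m/\eta)^C$ members of finitely many cheap families. Suppose also that all consecutive subproducts have norm at most $(m/\eta)^C$. Then the family is cheap. Indeed, if there are $J$ factors with subproducts bounded by $W\ge1$, perturbing each by $\eta'$ changes the product by at most $W((1+\eta'W)^J-1)$. In particular, erasures are cheap.

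*Step 1: shears.* We claim that for $\|Y\|\le1$ the functions
$$\begin{pmatrix}I&Y^\top\Sigma'\\0&I\end{pmatrix},\qquad\begin{pmatrix}I&0\\Y&I\end{pmatrix} \tag{7}$$
are cheap. Let $\theta=\min(1,1/\beta)$ and
$$\Omega=\{|z|\le3\alpha/4\}\cup[\alpha,\beta]\cup[-\beta,-\alpha].$$
For the first shear, let $\varphi=1$ on $[\alpha,\beta]$. For the second, let $\varphi(z)=-1/z$ on $[-\beta,-\alpha]$. In both cases set $\varphi=0$ on the other two components.

The map $z\mapsto e^{\theta z}$ is injective near $\Omega$, and its image of $\Omega$ has connected complement. By (F2), there is a real polynomial $q$ of degree $N=O(\log(1/\eta))$, with coefficients $|q_i|\le C^N$, such that $|q(e^{\theta z})-\varphi(z)|\le\eta$ on $\Omega$. Put
$$X=q(e^{\theta\,\mathrm{ad}H})X_Y=\sum_{i\le N}q_i\,e^{i\theta H}X_Ye^{-i\theta H}.$$
On the upper left block, $\mathrm{ad}\,H$ has norm at most $\alpha/2$, because $A$ is within $\alpha/4$ of a scalar matrix. Cauchy's estimates on the disc show that this block of $X$ is $O(\eta)$. On the off-diagonal blocks, $\mathrm{ad}\,H$ is left multiplication by $A$ or right multiplication by $-A$. By (4), $X$ is within $C\eta$ of the off-diagonal part of the desired shear. That part squares to zero, so $e^X$ is within $C\eta$ of the shear.

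Finally, for $J\ge C^N$,
$$\Big(\prod_{i\le N}e^{i\theta H}e^{q_iX_Y/J}e^{-i\theta H}\Big)^J=e^X+O(C^N/J),$$
and consecutive subproducts are bounded by $C^N$. The composition rule proves the claim.

*Step 2: a flow that preserves a register.* Write vectors as $(u_1,u_2,v)$, where $u_1,u_2\in\mathbb R^k$ form the workspace. Choose $(d-2k)\times k$ matrices $Y_1,\dots,Y_m$ of norm at most one with $\sum_jY_jY_j^\top=I$. Let $\pi$ delete $u_2$. Erasure of the second register changes only $u_2$ and annihilates that register. It therefore equals $\iota\pi$, with $\pi\iota=I$ and $\|\iota\|\le C$.

Between two such erasures, apply the shears
$$v\leftarrow v-hY_ju_2,\qquad u_2\leftarrow u_2+Y_j^\top\Sigma'v,\qquad v\leftarrow v+hY_ju_2.$$
They preserve $u_1$ and replace $v$ by $v+hY_jY_j^\top\Sigma'v-h^2Y_jY_j^\top\Sigma'Y_ju_2$. The product over $j$ is
$$\iota\big(\mathrm{diag}(I,I+h\Sigma')+O(m^2h^2)\big)\pi.$$
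Take $h=\pm1/J$ and repeat $J\ge m^2/\eta$ times. This shows that $\Phi_\pm=\iota\,\mathrm{diag}(I,e^{\pm\Sigma'})\pi$ are cheap.

*Step 3: writing a matrix function.* Let $L(Y)$ be the map $(u_1,v)\mapsto(u_1,v+Yu_1)$, and put $\Psi(Y)=\iota L(Y)\pi$. For constant $Y$ of norm at most one, $\Psi(Y)$ is cheap by (7). Moreover,
$$\Psi(Y)\Psi(Y')=\Psi(Y+Y'),\qquad\Phi_+^i\Psi(Y)\Phi_-^i=\Psi(e^{i\Sigma'}Y).$$
Let $f(s)=s^{-1}\log r(s)$. By (F2), $f$ is within $\eta$ on $[\alpha,\beta]$ of $\sum_{i\le N}q_ie^{is}$, with $N=O(\log(1/\eta))$ and $|q_i|\le C^N$. Each $\Psi(q_iY)$ is a product of $\lceil|q_i|\rceil$ factors with arguments of norm at most one. The two identities and the composition rule show that $\Psi(f(\Sigma')Y)$ is cheap.

*Step 4: the target.* Erase the workspace, apply $u_1\leftarrow u_1+Y_j^\top\Sigma'v$, apply $\Psi(hf(\Sigma')Y_j)$, and erase the workspace again. The result is $\mathrm{diag}(0,I+hf(\Sigma')Y_jY_j^\top\Sigma')$. The product over $j$ is
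$$\mathrm{diag}\big(0,\ I+h\log r(\Sigma')+O(m^2h^2)\big).$$
Repeating this $1/h$ times shows that $\mathrm{diag}(0,r(\Sigma'))$ is cheap.

In the original coordinates, we have approximated $R_0=T^{-1}\mathrm{diag}(0,r(\Sigma'))T$ within $\eta$. Put $\Sigma''=\mathrm{diag}(\alpha I,\Sigma')$. Both $R_0-r(\Sigma'')$ and $\Sigma-\Sigma''$ have rank $O(k)$ and norm $O(1)$. By (F4), $\|R_0-r(\Sigma)\|_F^2\le Ck$. □

*Proof of (a).* For $d\ge2$, Theorem 1(b) provides the limiting residual $\Pi R^\star$. It differs from $R^\star$ by a bounded rank-one matrix, so (1) gives $E_{\rm fix}(\infty)\le C/d$.

If $\beta\le3\alpha/2$, then $\mathcal K_k=\mathcal K$. Apply Lemma 7 with $r(s)=\lambda/(s+\lambda)$, $k=\lceil\delta d\rceil$ and $\eta=\delta$. The schedule has at most $\delta^{-C}$ steps and excess risk at most $C(\delta+1/d)$. Take $\delta=l^{-c}$. Bounded values of $l$ or $d$ are covered by the zero predictor after increasing $C$.

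*Proof of (b).* Set $\alpha=\frac12(1-\kappa^{-1/2})^2$ and $\beta=5$. Use the same schedule with at most $l'=\min(l,\sqrt d)$ steps. For large $l'$ the ratio $k/d$ is small. By (F5), applied to all features and to the first $2k$, we have $\Sigma\in\mathcal K_k$ with probability at least $1-Ce^{-cd}$.

For every $\Sigma$, the preconditioner satisfies $\|\Gamma\|\le l'(1+\|\Sigma\|)^{l'}$. By Cauchy–Schwarz and (F5), the remaining event contributes at most $C^{l'}e^{-cd}$ to the risk. The total is at most $C(l')^{-c}$. □

### A.4 Proof of Theorem 3(a)

**Lemma 8 (Symmetric perturbations).** *Let $G$ be a real $d\times d$ matrix with $\sigma_{4j-3}(G)>0$. There are orthonormal vectors $v_1,\dots,v_j$ and numbers $\gamma_i\ge\sigma_{4i-3}(G)$ with the following property. For any real $c_1,\dots,c_j$, some symmetric $H$ of rank at most $2j$ and norm $\max_i|c_i|$ satisfies $HGv_i=c_i\gamma_iv_i$ for all $i$.*

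*Proof.* Choose a unit vector $v_i$ in the span of the top $4i-3$ right singular vectors. Require both $v_i$ and $Gv_i$ to be orthogonal to all earlier spaces $E_p=\mathrm{span}(v_p,Gv_p)$. This imposes at most $4(i-1)$ linear conditions, so it is possible. Put $\gamma_i=\|Gv_i\|$. Let $H_i$ be a symmetric isometry of $E_i$ that sends $Gv_i$ to $\gamma_iv_i$, extended by zero. Take $H=\sum_ic_iH_i$. □

Fix a schedule with uniform excess risk $\varepsilon$. Put $r_0=\lambda/(\beta+\lambda)$ and $m=\lfloor4\varepsilon d/r_0^2\rfloor$. By (1) and (F4), at every $\Sigma\in\mathcal K$ the residual has at most $m$ singular values below $r_0/2$. In particular, each factor $I-M_k\Sigma$ has nullity at most $m$.

Put $\rho=(\beta-\alpha)/4$. Let $\mathcal B$ be the ball of symmetric matrices of radius $\rho$ about $\frac12(\alpha+\beta)I$. Where the $k$th factor is invertible, define
$$G_k(\Sigma)=(I-M_k\Sigma)^{-1}M_k,\qquad h_k(\Sigma)=\sum_i\log^+\big(\rho\,\sigma_i(G_k(\Sigma))\big).$$
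Elsewhere set $h_k=\infty$. We have
$$I-M_k(\Sigma+H)=(I-M_k\Sigma)(I-G_k(\Sigma)H),\qquad(I-M_k\Sigma)^{-1}=I+G_k(\Sigma)\Sigma. \tag{8}$$

*Step 1: few large singular values.* For $\Sigma\in\mathcal B$, at most $4m$ singular values of $G_k(\Sigma)$ exceed $1/\rho$. Otherwise apply Lemma 8 with $j=m+1$ and $c_i=1/\gamma_i$. Then $\Sigma+H\in\mathcal K$ and $I-HG_k$ has nullity at least $m+1$. The matrix $I-G_kH$ has the same nullity, which contradicts the bound above by (8).

Steps 2–4 find $\Sigma_0\in\mathcal B$ such that
$$h_k(\Sigma_0)\le Cm\log(2l)\quad\text{for every }k. \tag{9}$$
If $m=0$, Step 1 gives this at every point. So assume $m\ge1$ in those steps.

*Step 2: a holomorphic proxy.* Choose a scalar matrix $\Sigma_*$, within $\rho/2$ of the centre of $\mathcal B$, at which all factors are invertible. Fix $k$ and split the singular value decomposition as
$$G_k(\Sigma_*)=G'+U\Lambda V^\top,\qquad\|G'\|\le1/\rho,\quad\|\Lambda^{-1}\|\le\rho,$$
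where $\Lambda$ has size at most $4m$. For complex $H$ with $\|H\|\le\rho/2$, put
$$N=(I-G'H)^{-1},\qquad\Phi=\Lambda^{-1}-V^\top HNU,\qquad f_k(H)=\det\big(\Phi/(2\rho)\big).$$
Then $f_k$ is holomorphic and $|f_k|\le1$. The Woodbury identity and the matrix determinant lemma give
$$G_k(\Sigma_*+H)=NG'+NU\Phi^{-1}V^\top(I-HG')^{-1},$$
$$\det(I-G_k(\Sigma_*)H)=\det(I-G'H)\,\det\Lambda\,\det\Phi. \tag{10}$$
Here $\|NG'\|\le2/\rho$, and the singular values of $N$ and $(I-HG')^{-1}$ lie in $[2/3,2]$. The singular values of $G_k(\Sigma_*+H)$ and $\Phi^{-1}$ therefore agree up to bounded factors and bounded additive errors. By Step 1, only $4m$ of them contribute to $h_k$. For real symmetric $H$, we conclude that
$$h_k(\Sigma_*+H)=-\log|f_k(H)|+O(m). \tag{11}$$

*Step 3: a good point for one factor.* Let $H$ be real symmetric with $\|H\|\le\rho/32$. Suppose $h=h_k(\Sigma_*+H)$ is finite, and let $0<\delta\le\rho/32$. Put $G=G_k(\Sigma_*+H)$, and let $q\le4m$ count its singular values above $1/\rho$. Apply Lemma 8 with $j=\lceil q/4\rceil$ and all $c_i=1$ to obtain $H'$. Then $\sum_i\log(\rho\gamma_i)\ge h/4$.

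The polynomial $p(z)=\det(I-zGH')$ has degree at most $2m$, satisfies $p(0)=1$, and has the $1/\gamma_i$ among its roots. Jensen's formula gives
$$\max_{|z|=\delta}|p(z)|\ge\prod_i\delta\gamma_i\ge(\delta/\rho)^me^{h/4}.$$
By (F1), some real $z\in[-\delta,\delta]$ attains this bound up to a factor $9^{-m}$.

Replacing $H$ by $H+zH'$ multiplies the left side of (10) by $p(z)$, by (8). It multiplies $\det(I-G'H)$ by $e^{O(m)}$, since $zNG'H'$ has rank at most $2m$ and norm at most $1/16$. With (11), this gives
$$h_k(\Sigma_*+H+zH')\le\tfrac34h+Cm\log(\rho/\delta).$$
Start at $H=0$ and apply this with $\delta=2^{-i}\rho/32$ for $i=J,J-1,\dots,1$. The total displacement is at most $\rho/32$. The final value is at most
$$(3/4)^Jh_k(\Sigma_*)+Cm\sum_{i\ge1}(3/4)^{i-1}(i+5).$$
For large $J$, we obtain a real symmetric $H_k$ with $\|H_k\|\le\rho/32$ and $|f_k(H_k)|\ge e^{-Cm}$.

*Step 4: a good point for all factors.* If $l=1$, use $H_1$. Otherwise let $(t_1,\dots,t_l)$ be uniform on the simplex, and put $H=\sum_kt_kH_k$. For each $k$, write $H=H_k+u(Y-H_k)$. Here $u=1-t_k$ has density at most $l$, and $Y$ is an independent convex combination of the other points.

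For $|\zeta|\le6$ we have $\|H_k+\zeta(Y-H_k)\|<\rho/2$. Apply (F3) with $\xi=1/(2l^2)$, conditionally on $Y$. It gives $-\log|f_k(H)|\le Cm\log(2l)$, except with probability $1/(2l)$. A union bound and (11) yield (9) for some $\Sigma_0=\Sigma_*+H$.

*Step 5: a cube without zeros.* There is a subspace of dimension at least $d-4ml$ on which every $G_k(\Sigma_0)$ has norm at most $1/\rho$. If $4ml>d/2$, then $m\ge\max(1,d/(8l))$ and the theorem follows. Otherwise choose $p\ge d/2$ orthonormal vectors $v_i$ in this subspace, and put
$$\Sigma(t)=\Sigma_0+\sum_{i\le p}t_iv_iv_i^\top,\qquad|t_i|\le\rho/2.$$
These matrices lie in $\mathcal K$, and $\|G_k(\Sigma_0)(\Sigma(t)-\Sigma_0)\|\le1/2$. By (8), no factor is singular on the cube. Thus $\log|\det R|$ is concave in each $t_i$.

Let $\Delta(t)=\log|\det R|-\log\det R^\star$, evaluated at $\Sigma(t)$. By (2), $\partial_{t_i}^2\Delta\le-(\beta+\lambda)^{-2}$. Replace the coordinates of $t=0$, one at a time, by independent uniform signs times $\rho/2$. This gives
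$$\Delta(0)-\mathbb E\Delta(t)\ge\frac{p\rho^2}{8(\beta+\lambda)^2}\ge cd. \tag{12}$$

*Step 6: the determinant budget.* By (F4) and Cauchy–Schwarz, the singular values of $R$ that are at least $r_0/2$ contribute at most $Cd\sqrt\varepsilon$ to $|\Delta(t)|$. Suppose $j\le m$ singular values remain. By (8),
$$\sigma_i\big((I-M_k\Sigma(t))^{-1}\big)\le C\max\{1,\rho\,\sigma_i(G_k(\Sigma_0))\}.$$
The product of the top $j$ singular values is submultiplicative. For $R^{-1}$ it is therefore at most $\exp(Cjl+\sum_kh_k(\Sigma_0))$. By (9),
$$|\Delta(t)|\le Cd\sqrt\varepsilon+Cml\log(2l).$$
Compare this with (12). Either $\varepsilon\ge c$, or $m\ge cd/(l\log 2l)$. In the second case $m\ge1$, since $m$ is an integer. As $m\le C\varepsilon d$, both cases give the stated bound. □

### A.5 Proofs of Theorem 3(b) and Proposition 6

**Lemma 9 (Real-rooted approximation).** *Let $p$ be a polynomial with only real roots, and let $\psi''\ge\omega>0$ on an interval $I$. The set of $t\in I$ with $\big|\log|p(t)|-\psi(t)\big|\le\xi$ has measure at most $8\sqrt\xi\max(|I|,\omega^{-1/2})$.*

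*Proof.* If $u''\le-\nu$ on an interval, then $\{|u|\le\xi\}$ is a union of at most two intervals. Comparing midpoints with endpoints shows that each has length at most $4\sqrt{\xi/\nu}$. Take $u=\log|p|-\psi$. If $p$ has no root in $I$, use $\nu=\omega$. Otherwise cut $I$ at the roots. Each piece $J$ has a root as an endpoint, so $u''\le-|J|^{-2}$ there. Sum over the pieces. □

*Proof of Theorem 3(b).* Write $\Sigma=\Sigma_-+tvv^\top$, where $v=x_n/\|x_n\|$ and $t=\|x_n\|^2/n$. The variable $t$ is independent of $(\Sigma_-,v)$. On $I=[d/n,(d+\sqrt d)/n]$ its density is at least $c/|I|$, and $|I|\ge cd^{-1/2}$.

Condition on $(\Sigma_-,v)$ with $\|\Sigma_-\|\le C$, an event of probability at least $1/2$. Then $\det R$ is real-rooted in $t$ or identically zero, and (2) is at least $c$ on $I$. By Lemma 9, on at least half of $I$,
$$\big|\log|\det R|-\log\det R^\star\big|\ge c/d.$$
By (F4), the left side is at most $C\sqrt d\,\|R-R^\star\|_F$ whenever $\|R-R^\star\|_F\le c$. Hence $\|R-R^\star\|_F\ge cd^{-3/2}$ with probability at least $c$. Equation (1) completes the proof. □

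*Proof of Proposition 6.* A scalar schedule has residual $p(\Sigma)$ with $p$ real-rooted. By (1), its risk is at least $\int(p-r)^2\,d\mu_d$, where $r(s)=\lambda/(s+\lambda)$ and $\mu_d$ is the mean spectral law. Apply Lemma 9 with $\psi=\log r$, on an interval where the Marchenko–Pastur law $\mu$ has density bounded below. It gives $\int(p-r)^2\,d\mu\ge c$, independently of $l$.

For fixed $l$, the function $p-r$ lies in the span of $1,s,\dots,s^l,r$. By (F5), the Gram matrix of this basis under $\mu_d$ converges to its positive definite Gram matrix under $\mu$. The ratio of the two integrals therefore tends to one uniformly in $p$.

For the stagewise claim, suppose the preceding steps are scalar. The risk is a strictly convex quadratic in the next matrix $M$, and it is invariant under $M\mapsto OMO^\top$ for orthogonal $O$. Its unique minimiser is therefore scalar. □

### A.6 Proofs of Theorem 4 and Corollary 5

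*Upper bound for LSA.* Take $P=\mathrm{diag}(-\gamma I,-\eta)$ and $Q=\mathrm{diag}(I,0)$. After any number of such layers, the features are $p(\Sigma)x_i$ and the labels are $y_i-x_i^\top\Sigma^{-1}(I-r(\Sigma))b$, for polynomials $p,r$. The predictor has residual $r(\Sigma)$. With $u=sp(s)^2$, one layer acts by
$$u\leftarrow u(1-\gamma u)^2,\qquad r\leftarrow r(1-\eta u),$$
starting from $u=s$ and $r=1$.

Use $(\gamma,\eta)=(0,-1/\theta)$ and then $(-1/\lambda,-1/\lambda)$, with $\theta>0$ chosen below. This gives
$$r=(1+s/\theta)(1+s/\lambda),\qquad u=u_0=s(1+s/\lambda)^2.$$
Let $a_0=u_0(\beta)$, $a_j=(4/9)^ja_0$ and $\gamma_j=1/(3a_j)$. For $j=0,\dots,k-1$, apply the two layers $(0,\gamma_j)$ and $(\gamma_j,\gamma_j)$. Together they multiply $r$ by $u_{j+1}/u_j$. The ratios $v_j=u_j/a_j$ lie in $(0,1]$ for $s\in[\alpha,\beta]$, and
$$1-v_{j+1}=\tfrac14(1-v_j)^2(4-v_j)\le(1-v_j)^2.$$
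Thus $1-v_k\le\xi:=e^{-c2^k}$. At this point
$$r=\frac{a_kv_k}{\theta}\Big(1+\frac\theta s\Big)\frac\lambda{s+\lambda}.$$
A last layer with $\eta=(1-\theta/a_k)/a_k$ gives
$$r=v_k\Big(v_k+\frac{a_k(1-v_k)}\theta\Big)\Big(1+\frac\theta s\Big)\frac\lambda{s+\lambda}.$$
With $\theta=\sqrt\xi$, this is within $C\sqrt\xi$ of the Bayes residual on $[\alpha,\beta]$. The depth is $2k+3$, so (1) proves the uniform bound.

In the Gaussian benchmark, take $\alpha,\beta$ as in the proof of Theorem 2(b). The preconditioner is a polynomial of degree below $3^L$ that is bounded on $[\alpha,\beta]$. By (F1), (F5) and Cauchy–Schwarz, the event $\Sigma\notin\mathcal K$ contributes at most $C^{3^L}e^{-cd}$. This is absorbed in the bound when $3^L\le\sqrt d$.

*Lower bound for LSA.* After any number of layers, every token is $G(S)$ times its initial value, where $G$ is a matrix polynomial in the initial Gram matrix $S$. One layer raises a degree bound $g$ to $3g+1$. The prediction is therefore $x_q^\top f(S)$, with $f$ of degree at most $N=(3^L-1)/2$.

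In the uniform benchmark, bound the supremum below by the average over Haar rotations of a matrix with equally spaced eigenvalues in $[\alpha,\beta]$. Both benchmarks are now rotation invariant. By convexity, averaging $f$ over the orthogonal group does not increase its risk, and it makes $f$ equivariant. By the first fundamental theorem for the orthogonal group (Weyl, 1939), $x_q^\top f$ is then a combination of complete contractions. Consequently
$$f=\sum_{j<N}c_j(S)\,\Sigma^jb$$
with scalar coefficients. In an eigenbasis of $\Sigma$, this gives the pointwise bound
$$\|f-\hat w\|^2\ge\min_{\deg p<N}\sum_ib_i^2\big(p(s_i)-(s_i+\lambda)^{-1}\big)^2.$$

Take $N+1$ intervals of length $c/N$, separated by gaps of length $c/N$, in the bulk of the spectrum. Given $\Sigma$, the $b_i$ are independent Gaussians with variances $s_i(s_i+\lambda)/d$. Since $N\le\log d$, equal spacing or (F5), followed by chi-square concentration, shows that every interval carries weight $\sum b_i^2\ge c/N$ with probability tending to one.

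Fix $p$. In each interval, choose the eigenvalue $t_j$ at which the absolute error is smallest, and let $\epsilon_j$ be the error there. We use a divided difference, as in Corollary 3 of Anonymous (2027):
$$\prod_{j=0}^N(t_j+\lambda)^{-1}=\Big|\sum_j\frac{\epsilon_j}{\prod_{i\ne j}(t_j-t_i)}\Big|\le\max_j|\epsilon_j|\sum_j\frac{(N/c)^N}{j!\,(N-j)!}\le C^N\max_j|\epsilon_j|.$$
Some interval thus has error at least $C^{-N}$ at all of its eigenvalues. The excess risk is at least $(c/N)C^{-2N}\ge e^{-C3^L}$.

*Transition.* In both benchmarks, Theorems 2 and 3 give
$$cd^{-4}\le E_{\rm fix}(\infty)\le Cd^{-c}.$$
If $3^L\le c'\log d$ with $c'$ small, the lower bound for LSA exceeds the right side. If $L=\lceil2\log_2\log d+C'\rceil$ with $C'$ large, the upper bound for LSA is below the left side. This proves Theorem 4.

For Corollary 5, Theorem 2(a) reaches risk $e^{-C3^L}$ with $\exp(C'3^L)$ steps once $d\ge\exp(C'3^L)$. Conversely, Theorem 3(a) shows that risk $Ce^{-c2^{L/2}}$ requires $l\log(2l)\ge c\,e^{c2^{L/2}}$. □
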